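# A SHORT PROOF OF AN OPTIMAL BOUND FOR THE ARNOLDI PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a diagonalizable matrix, Bellalij, Saad, and Sadok bounded the distance from an eigenvector to a Krylov subspace, and expressed the constant in the bound through Lagrange polynomials. This paper gives a short proof of their theorem. A vector orthogonal to the Krylov subspace defines an extrapolation rule on the spectrum, and the 1-norm of this rule yields the normal and the non-normal bounds together. No optimality conditions, duality theorem, or best polynomial approximation are needed. We assume that the starting vector has a nonzero component along the eigenvector and that, at step $m$, the remaining eigenvalues take at least $m$ distinct values, as the Lagrange formulas require. We also show that the constant is optimal in both bounds for each such spectrum.

**1. Introduction.** The Arnoldi process can approximate an eigenvector well only if that eigenvector lies close to the Krylov subspace, so estimates of this distance are central to its analysis. For diagonalizable matrices the classical estimate [12] involves a polynomial min-max problem on the spectrum. The main theorem of Bellalij, Saad, and Sadok [1, Theorem 5.5] gives two bounds, one for normal matrices and one for general diagonalizable matrices, with a common constant that is optimal in the normal case.

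The proof in [1] writes the distance in terms of an inverse Gram matrix and minimizes a convex function over a simplex. It then analyzes the Karush–Kuhn–Tucker conditions, through Vandermonde systems and a study of signs. The non-normal case takes a further argument. In [2] the same authors relate these conditions to best approximation on a finite set. For normal matrices, Liesen and Tichý [10] gave a simple proof that worst-case bounds of this kind equal their min-max counterparts, based on the characterization theorem of Rivlin and Shapiro [11]. One can also obtain the two inequalities by rescaling the min-max polynomial. On either of these polynomial routes, however, the constant has still to be evaluated. This calls for a characterization or alternation theorem and a computation at the extremal points, as in [1, Section 5.1 and Appendix 1]. Our comparison is with these arguments; we have not examined the later papers [3, 4] on the same distance.

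The proof given here never constructs an approximation to the eigenvector. It starts from a vector orthogonal to the Krylov subspace, which produces the constant directly as a least 1-norm of extrapolation weights. In this form the constant is easy to evaluate. The whole proof consists of Lemmas 3.1–3.3, each a few lines long, and it relies on no result from the papers cited.

Several of its ingredients are known. The link between weighted least squares and a least 1-norm is Elfving's theorem on optimal designs [7]. For a normal matrix with real spectrum, our bound and its sharpness amount to an instance of that theorem. Weights proportional to the moduli of Lagrange polynomials go back to Hoel and Levine [8], and the complex problem is treated by Bos, Levenberg, and Ortega-Cerdà [5]. Explicit formulas for the next-to-last step of GMRES are given in [9], and [6, Lemma 9] computes a distance on $m+1$ nodes from an orthogonal vector. The reduction in Lemma 3.2 is the usual passage to a basic solution in linear programming. What we add is an arrangement of these ideas that proves all of [1, Theorem 5.5], non-normal case included, without duality.

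Throughout, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual vector norms, $e_j$ is the $j$th coordinate vector, and $\mathbb P_{m-1}$ is the space of complex polynomials of degree at most $m-1$.

**2. Background.** Let $A\in\mathbb C^{N\times N}$ have a basis of eigenvectors $u_1,\dots,u_N$, with $Au_j=\lambda_ju_j$ and $\|u_j\|_2=1$. As in [1], the basis is taken orthonormal when $A$ is normal. We write the starting vector as
$$v=\sum_{j=1}^N\alpha_ju_j,\qquad \alpha=(\alpha_1,\dots,\alpha_N)^T,\qquad \alpha_1\neq0 .$$

**2.1. The Arnoldi process.** At step $m\ge1$ the process extracts approximate eigenpairs from
$$\mathbb K_m=\{p(A)v:\ p\in\mathbb P_{m-1}\}.$$
Let $\mathcal P_m$ be the orthogonal projector onto $\mathbb K_m$. The quantity to be bounded is
$$d_m=\|(I-\mathcal P_m)u_1\|_2 .$$

**2.2. The hypothesis on the spectrum.** We will assume that
$$\lambda_2,\dots,\lambda_N\ \text{ take at least } m \text{ distinct values.}\tag{2.1}$$
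The theorem of [1] is stated for $m<N$ and $d_1,\dots,d_m\ne0$. It needs (2.1) implicitly, since its formulas otherwise have zero denominators.

When $\lambda_1$ is simple, $d_m\neq0$ implies (2.1). Indeed, if (2.1) fails, some $p\in\mathbb P_{m-1}$ vanishes at $\lambda_2,\dots,\lambda_N$ but not at $\lambda_1$. Then $p(A)v=\alpha_1p(\lambda_1)u_1$, and so $d_m=0$. The case of a multiple $\lambda_1$ for which (2.1) fails is covered after Theorem 3.4.

**3. Analysis in terms of extrapolation rules.** Call $w=(w_2,\dots,w_N)\in\mathbb C^{N-1}$ a *rule* if
$$p(\lambda_1)=\sum_{j=2}^Nw_j\,p(\lambda_j)\qquad\text{for all }p\in\mathbb P_{m-1}.\tag{3.1}$$
A *node set* is a set $S\subset\{2,\dots,N\}$ of $m$ indices whose eigenvalues are distinct. Node sets exist by (2.1). For each of them put
$$l_k(z)=\prod_{j\in S,\ j\ne k}\frac{\lambda_j-z}{\lambda_j-\lambda_k}\quad(k\in S),\qquad L(S)=\sum_{k\in S}|l_k(\lambda_1)| .$$
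By Lagrange interpolation, there is exactly one rule supported in $S$, namely $w_k=l_k(\lambda_1)$ for $k\in S$. The rules thus form a nonempty affine subspace, and we may define
$$M=\min\{\|w\|_1:\ w\text{ is a rule}\},\qquad \eta_1^{(m)}=\frac1{1+M}.\tag{3.2}$$
Taking $p=1$ in (3.1) shows that $M\ge1$. Hence
$$1\le M\le L(S)\qquad\text{for every node set }S.\tag{3.3}$$

**3.1. The orthogonality viewpoint.** The following lemma contains both bounds.

LEMMA 3.1. *We have $(1+M)\,|\alpha_1|\,d_m\le\|\alpha\|_1$. If $A$ is normal, then $\|\alpha\|_1$ can be replaced by $\|\alpha\|_2$.*

*Proof.* We may suppose that $d_m>0$. The unit vector $y=(I-\mathcal P_m)u_1/d_m$ is orthogonal to $\mathbb K_m$, and $y^Hu_1=d_m$. Set $c_j=\alpha_j\,y^Hu_j$. For every $p\in\mathbb P_{m-1}$,
$$0=y^Hp(A)v=\sum_{j=1}^Nc_j\,p(\lambda_j).$$
Since $c_1=\alpha_1d_m\ne0$, the numbers $-c_j/c_1$, $j\ge2$, form a rule. Its 1-norm is at least $M$, so
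$$(1+M)\,|\alpha_1|\,d_m\le\sum_{j=1}^N|c_j|=\sum_{j=1}^N|\alpha_j|\,|y^Hu_j| .$$
The last sum is at most $\|\alpha\|_1$, because $|y^Hu_j|\le1$. If the $u_j$ are orthonormal, then $\sum_j|y^Hu_j|^2=1$, and the Cauchy–Schwarz inequality bounds the sum by $\|\alpha\|_2$. □

**3.2. The interpolation viewpoint.** It remains to express $M$ through Lagrange polynomials.

LEMMA 3.2. *If all eigenvalues are real, or if $m=N-1$, then $M=\min_SL(S)$.*

*Proof.* By (3.3), it suffices to find a minimizing rule supported in a node set. If $m=N-1$, then $\{2,\dots,N\}$ is itself a node set.

Let the eigenvalues be real. The real part of a rule is then a rule, and its norm is no larger. Choose a real minimizing rule $w$ whose support $T$ is as small as possible, and put $a_j=(1,\lambda_j,\dots,\lambda_j^{m-1})^T$. Suppose that $\sum_{j\in T}h_ja_j=0$ for a real vector $h\ne0$ supported in $T$. Changing the sign of $h$ if necessary, we have $s=\sum_{j\in T}\operatorname{sign}(w_j)h_j\ge0$. Some term of this sum is positive, so there is a first $t>0$ at which a component $w_j-th_j$, $j\in T$, vanishes. No component has changed sign by then. Thus $w-th$ is a rule of norm $M-ts\le M$ with smaller support, which is impossible.

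The vectors $a_j\in\mathbb R^m$, $j\in T$, are therefore independent. So $T$ has at most $m$ elements and their eigenvalues are distinct. By (2.1), $T$ is contained in a node set. □

LEMMA 3.3. *For every node set $S$ there are real numbers $\theta_k$ such that $\sum_{k\in S}e^{i\theta_k}l_k(\lambda_1)=-M$.*

*Proof.* Choose real $\phi_k$ with $e^{i\phi_k}l_k(\lambda_1)=|l_k(\lambda_1)|$, and let $g(t)=\sum_{k\in S}e^{it\phi_k}l_k(\lambda_1)$. Then $g(0)=1$, since the $l_k$ sum to $1$, and $g(1)=L(S)$. By (3.3) and continuity, $|g(t)|=M$ for some $t\in[0,1]$. Choose a real $\psi$ with $e^{i\psi}g(t)=-M$, and take $\theta_k=\psi+t\phi_k$. □

**3.3. The main result.** The three lemmas together are Theorem 5.5 of [1].

THEOREM 3.4. *Let $A$ and $v$ be as in Section 2, assume (2.1), and define $\eta_1^{(m)}$ by (3.2).*

1. *If $A$ is normal, then*
$$\|(I-\mathcal P_m)u_1\|_2\le\frac{\|\alpha\|_2}{|\alpha_1|}\,\eta_1^{(m)}.\tag{3.4}$$
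2. *For any diagonalizable $A$,*
$$\|(I-\mathcal P_m)u_1\|_2\le\frac{\sum_{j=1}^N|\alpha_j|}{|\alpha_1|}\,\eta_1^{(m)}.\tag{3.5}$$

*If all eigenvalues are real, or if $m=N-1$, then $\lambda_2,\dots,\lambda_N$ can be labeled so that*
$$\eta_1^{(m)}=\Bigg(1+\sum_{k=2}^{m+1}\ \prod_{\substack{j=2\\ j\ne k}}^{m+1}\frac{|\lambda_j-\lambda_1|}{|\lambda_j-\lambda_k|}\Bigg)^{-1}.\tag{3.6}$$
*In all cases, for any labeling in which $\lambda_2,\dots,\lambda_{m+1}$ are distinct, there are real $\theta_2,\dots,\theta_{m+1}$ such that*
$$\eta_1^{(m)}=\Bigg(1-\sum_{k=2}^{m+1}e^{i\theta_k}\prod_{\substack{j=2\\ j\ne k}}^{m+1}\frac{\lambda_j-\lambda_1}{\lambda_j-\lambda_k}\Bigg)^{-1}.\tag{3.7}$$

*Proof.* Lemma 3.1 gives (3.4) and (3.5), Lemma 3.2 gives (3.6), and Lemma 3.3 gives (3.7). □

Two remarks are in order. First, suppose that $\lambda_1=\lambda_j$ for some $j\ge2$. A unit weight at $j$ is then a rule, so $M=1$. Lemma 3.1 uses only the existence of a rule, so (3.4) and (3.5) hold with the constant $1/2$ even if (2.1) fails.

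Second, (3.7) holds for every node set, whereas [1] asserts it for some node set. This shows that (3.7) alone does not determine the constant. What determines it is (3.2), and we check next that this is the optimal value.

**4. Sharpness.** Nothing in this section is needed for Theorem 3.4. Its purpose is to confirm that the shorter proof loses nothing.

PROPOSITION 4.1. *Fix $\lambda_1,\dots,\lambda_N$ satisfying (2.1).*

1. *For each normal $A$ with these eigenvalues, some $v$ gives equality in (3.4).*
2. *No smaller constant makes (3.5) valid for all diagonalizable matrices with these eigenvalues, all unit eigenbases, and all $v$ with $\alpha_1\neq0$.*

*Proof.* Let $w$ be a minimizing rule, and write $w_j=\sigma_j|w_j|$ with $|\sigma_j|=1$.

For the first part, take $\alpha_1=1$, $\alpha_j=|w_j|^{1/2}$ for $j\ge2$, and $y=u_1-\sum_{j\ge2}\overline{\sigma_j}\,\alpha_ju_j$. Then
$$y^Hp(A)v=p(\lambda_1)-\sum_{j\ge2}w_jp(\lambda_j)=0\qquad(p\in\mathbb P_{m-1}),$$
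and $\|y\|_2^2=\|\alpha\|_2^2=1+M$. Hence
$$d_m\ge\frac{|y^Hu_1|}{\|y\|_2}=(1+M)^{-1/2}=\|\alpha\|_2\,\eta_1^{(m)} .$$

For the second part, let $\delta>0$ and $r=\sqrt{1+\delta^2}$. Define $A$ by the eigenvectors $u_1=e_1$ and $u_j=(e_1+\delta e_j)/r$ for $j\ge2$. Take $\alpha_1=1$ and $\alpha_j=-rw_j$. By (3.1), $e_1^Hp(A)v=0$ for all $p\in\mathbb P_{m-1}$, so $d_m=1$. The right side of (3.5) equals $(1+rM)/(1+M)$, which tends to $1$ as $\delta\to0$. □

The first part says that, for normal $A$, $\eta_1^{(m)}$ is the maximum over $v$ of $|\alpha_1|d_m/\|\alpha\|_2$. This is the extremal value that serves as the constant in [1], so the two constants agree.

In [1] the constant is also compared with the classical quantity
$$\epsilon_1^{(m)}=\min_{p\in\mathbb P_{m-1},\ p(\lambda_1)=1}\ \max_{j\ge2}|p(\lambda_j)| ,$$
and the angles are tied to an extremal polynomial. Both facts can be recovered from a minimizing rule.

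PROPOSITION 4.2. *Assume (2.1). There are a node set $S$ and real $\theta_k$ such that $p_*=-\sum_{k\in S}e^{i\theta_k}l_k$ satisfies $p_*(\lambda_1)=M$ and $|p_*(\lambda_j)|\le1$ for all $j\ge2$. These angles satisfy (3.7) when $S$ is labeled $\{2,\dots,m+1\}$, and*
$$\epsilon_1^{(m)}=\frac1M,\qquad \eta_1^{(m)}=\frac{\epsilon_1^{(m)}}{1+\epsilon_1^{(m)}} .$$

This is a case of the classical duality between the 1-norm and the maximum norm; see [11]. A direct proof is given in the Appendix.

*Example.* Take $m=2$ and the eigenvalues $1,\,2,\,2+i,\,3$ of [1, Example 1]. The vector
$$w=\tfrac15\,(4-2i,\ 2+4i,\ -1-2i)$$
is a rule of norm $\sqrt5$. The polynomial $p(z)=\big(8-i-(3-i)z\big)/\sqrt5$ has modulus $1$ at $2,\,2+i,\,3$, and $p(1)=\sqrt5$. By (3.1), no rule has smaller norm. Hence $\eta_1^{(2)}=1/(1+\sqrt5)$, the value found in [1]. The three values of $L(S)$ are $3$, $1+\sqrt2$, and $1+\sqrt2$. All exceed $\sqrt5$, so (3.6) does not extend to general complex spectra.

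**5. Conclusion.** For a diagonalizable matrix, the direction in which an eigenvector leaves the Krylov subspace defines an extrapolation rule on the remaining eigenvalues. Comparing this rule with one of least 1-norm gives both bounds of [1]. Under (2.1), the formula for real spectra follows by removing redundant nodes, and the formula for complex spectra follows by continuity. The limitations of the bounds themselves remain: they depend on the coefficients $\alpha_j$, which may be large for an ill-conditioned eigenbasis, and they concern the subspace rather than the Ritz vectors.

**Appendix: Proof of Proposition 4.2.** If $\lambda_1$ is multiple, then $M=1$. Any node set with all $\theta_k=\pi$ gives $p_*=1$, which has the required properties.

Now let $\lambda_1$ be simple, and let $w$ be a minimizing rule. Its support contains a node set $S$. Otherwise some $p\in\mathbb P_{m-1}$ would vanish at every eigenvalue indexed by the support but not at $\lambda_1$, contrary to (3.1). For $k\in S$ put $e^{i\theta_k}=-\overline{w_k}/|w_k|$, so that $p_*(\lambda_k)=\overline{w_k}/|w_k|$.

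Fix $j\ge2$ outside $S$, and let $t\in\mathbb C$. Add $t$ to $w_j$ and subtract $t\,l_k(\lambda_j)$ from each $w_k$, $k\in S$. By Lagrange interpolation the result is again a rule, so its norm is at least $M$. Since $w_k\neq0$ for $k\in S$, expansion at $t=0$ gives
$$0\le|w_j+t|-|w_j|-\operatorname{Re}\big(t\,p_*(\lambda_j)\big)+O(|t|^2).$$
We have $|w_j+t|-|w_j|\le|t|$ and the argument of $t$ is arbitrary, so $|p_*(\lambda_j)|\le1$. Taking $t=-\tau w_j$ with $\tau\downarrow0$ gives $\operatorname{Re}\big(w_jp_*(\lambda_j)\big)\ge|w_j|$. Therefore $w_jp_*(\lambda_j)=|w_j|$. Both conclusions hold for $j\in S$ by construction, and (3.1) yields $p_*(\lambda_1)=\|w\|_1=M$.

In either case, the identity $p_*(\lambda_1)=M$ is (3.7), and the polynomial $p_*/M$ shows that $\epsilon_1^{(m)}\le1/M$. Conversely, if $p\in\mathbb P_{m-1}$ and $p(\lambda_1)=1$, then (3.1) with a minimizing rule gives $1\le M\max_{j\ge2}|p(\lambda_j)|$. Hence $\epsilon_1^{(m)}=1/M$, and the formula for $\eta_1^{(m)}$ follows from (3.2). □
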